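# Private Preconditioning via Truncation Needs Its Rounds, Even When Samples Are Reused

Claude

*Autonomous unpublished manuscript*

## Abstract

Zampetakis and Zhou (2025) design differentially private (DP) estimators by bounding the contribution of each record, summing, and adding Gaussian noise. For a Gaussian with condition number $\kappa$, they first precondition the data by repeating this step $O(\log\kappa)$ times on the same samples. We determine how far this recursion can be shortened. Consider any algorithm that makes $r$ adaptive rounds of Gaussian-noised sums, with arbitrary bounded statistics and unrestricted reuse of the samples. In dimension $d\gtrsim\log^3\kappa$, we prove that it needs $\kappa^{1/r}/\mathrm{polylog}\,\kappa$ samples. The usual recursion, with a tuned step size, matches this for every $r$ up to $\mathrm{poly}(d,\log\kappa)$ factors. For fixed $r$, a bound of $\tilde\Omega(\kappa^{1/(4r)})$ holds already in dimension three. The main difficulty is sample reuse, which we handle by a round elimination argument that splits the noise among the records. Some property of the noise is needed: we construct a different additive noise with which $O(\log\kappa)$ samples and a constant number of rounds suffice in every fixed dimension.

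## 1 Introduction

Differential privacy [DMNS06] limits how much one record can affect the result of an analysis. The most common way to achieve it is to add Gaussian noise to a sum of bounded terms. When the data are unbounded, the terms must first be truncated or clipped.

Zampetakis and Zhou [ZZ25] develop this idea into a general method for exponential families. Their sample complexity deteriorates quickly with the condition number, so for Gaussian covariance estimation they begin with a private preconditioner. They note that the preconditioner of Ashtiani and Liaw [AL22], which works on different principles, has no dependence on the condition number at all.

**Recursive Preconditioning.** The preconditioner in [ZZ25, Algorithm C.1] is adapted from [KLSU19, BDKU20]. It releases a noisy second moment matrix, rescales the data, and repeats. Each of its $O(\log\kappa)$ rounds needs the answer to the previous one.

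It is not obvious that this is necessary. A single round may contain arbitrarily many statistics, and in one dimension it can examine all scales at once through a histogram. Moreover, every round reads the same records, so a later statistic can exploit correlations that earlier answers have created among them. This leads to the question we study.

> *Can a better choice of statistics and survival sets replace the recursion by a few rounds?*

We show that it cannot, and we find the exponent of the trade-off between rounds and samples.

### 1.1 Contributions

We call an algorithm a *Gaussian-sum algorithm* if it sees the data only through Gaussian-noised sums of bounded statistics (Definition 2.1). Its privacy budget $\mu$ is of order $\varepsilon/\sqrt{\log(1/\delta)}$ for $(\varepsilon,\delta)$-DP. The task is to estimate the covariance of $\mathcal N(0,\Sigma)$ within a constant spectral factor, given that $\kappa^{-1}I\preceq\Sigma\preceq I$.

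- (See **Theorem 3.1** and **Proposition 3.2**.) For $d\gtrsim\log^3\kappa$ and every $r$, the sample complexity of $r$-round Gaussian-sum algorithms is $\kappa^{1/r}/\mu$, up to $\mathrm{poly}(d)$ and logarithmic factors.
- (See **Theorem 4.1**.) For $d=3$, such algorithms need $\tilde\Omega(e^{-r\mu^2/2}\kappa^{1/(4r)}/\mu)$ samples.
- (See **Theorem 4.2**.) If the Gaussian noise may be replaced by other data-independent additive noise, then for fixed $d$ and $\varepsilon$, a constant number of rounds and $O(\log\kappa)$ samples suffice.

In particular, any Gaussian-sum algorithm with $n\mu\le\mathrm{polylog}\,\kappa$ in dimension $d\gtrsim\log^3\kappa$ needs $\Omega(\log\kappa/\log\log\kappa)$ rounds. When $d$ is also at most polylogarithmic, the number of rounds in [ZZ25] is therefore optimal up to a factor $O(\log\log\kappa)$.

**Technical Contributions.** If each round used fresh records, one could replace the records one at a time by samples from a blurred distribution, as Cheu and Ullman [CU21] do for pan-private algorithms. With reuse, the earlier answers already depend on the record being replaced, and conditioning on them makes all the records dependent. Theorem 4.2 shows that this dependence can be exploited.

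We write the Gaussian noise as a sum of $r$ independent parts. To replace a record, we remove it from every sum and absorb its effect into one part of the noise by a change of measure. The resulting likelihood ratio does not depend on the last answer, so the last round can be discarded. The analysis then continues with one round fewer and with the likelihood ratio as a weight.

The accumulated weights can have second moments as large as $e^{r^2\mu^2}$. To avoid paying this, we decompose each refinement of the hard distribution into two parts. One has small total mass and needs only first moments. The other is exponentially hard to detect and can pay for the second moments. The decomposition comes from polynomial approximation.

### 1.2 Related Works

**DP Gaussian Estimation.** Recursive private preconditioning is due to Kamath, Li, Singhal and Ullman [KLSU19], and was refined in [BDKU20]. Proposition 3.2 is their method with a larger step, and we claim no novelty for it. General $(\varepsilon,\delta)$-DP algorithms can avoid all dependence on $\kappa$ [AAK21, AL22, HKMN23], so a lower bound like ours must restrict the algorithm.

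**Lower Bounds for DP Estimation.** Fingerprinting bounds [KMS22, Nar24] capture the dependence on $d$ and do not grow with $\kappa$. Packing arguments for concentrated DP [BS16] apply to Gaussian-sum algorithms, but they grow only as $\sqrt{\log\kappa}$ and do not involve the number of rounds. We know of no published bound that is superlogarithmic in $\kappa$ for central algorithms making several passes over the data.

**Interaction in Private Learning.** The need for interaction has mostly been studied in the local model [KLNRS11, STU17, DF19, JMNR19, DF20]. There, independent records remain independent given the transcript, which fails for noisy sums. The closest technique to ours is the hybrid argument of [CU21], which treats a single pass and is our starting point. Chen, Gong, Ye and Zhang [CGYZ26] prove trade-offs between adaptivity and samples for tomography of Gaussian quantum states, where each round measures new copies. Our use of Hermite expansions to bound correlations is familiar from statistical query lower bounds [DKS17].

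**Correlated Noise.** The masking step in Theorem 4.2 is modeled on Beaver's multiplication protocol [Bea91], and the voting step on locally private heavy hitters [BS15]. Feldman and Ghazi [FG17] showed that queries on tuples of records can be much stronger than queries on single records. Beimel, Haitner, Nissim and Stemmer [BHNS20] used secure computation to show the power of two rounds in the shuffle model.

## 2 Preliminaries

### 2.1 Notation

We write $C,c>0$ for absolute constants. For a signed measure $D$, we write $|D|$ for its variation measure, $\|D\|_1$ for the total mass of $|D|$, and $\langle f,D\rangle=\int f\,dD$. The norm of $f$ in $L^p(\nu)$ is $\|f\|_{p,\nu}$. All maps are measurable.

### 2.2 Gaussian-Sum Algorithms

**Definition 2.1.** Fix budgets $\mu_1,\dots,\mu_r>0$ and let $\mu=(\sum_t\mu_t^2)^{1/2}$. An *$r$-round Gaussian-sum algorithm with budget $\mu$* accesses $x_1,\dots,x_n\in\mathbb R^d$ only through the answers
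$$Y_t=\sum_{i=1}^n\phi_{t,i}(x_i;Y_{<t})+Z_t,\qquad t=1,\dots,r.$$
The $Z_t$ are independent standard Gaussian vectors of any finite dimension. The $\phi_{t,i}$ are arbitrary maps with $\|\phi_{t,i}\|_2\le\mu_t$ everywhere. The maps and the final output may also depend on random coins.

Such an algorithm is $2\mu^2$-zCDP [BS16]. Conversely, any Gaussian mechanism applied to a sum takes this form after centering the terms and whitening the noise. Discarding the records outside a survival set $S$ corresponds to multiplying $\phi$ by $\mathbf 1_S$. The model contains [ZZ25, Algorithm C.1], as well as noisy clipped gradient descent on any loss. Computation is unrestricted.

**Definition 2.2.** Let $\kappa\ge K\ge1$. An algorithm is a *$(\kappa,K)$-preconditioner* if, for every $\Sigma$ with $\kappa^{-1}I\preceq\Sigma\preceq I$, given $n$ samples from $\mathcal N(0,\Sigma)$, it outputs $\widehat\Sigma$ with $\Sigma\preceq\widehat\Sigma\preceq K\Sigma$ with probability at least $3/4$. Its *gain* is $\gamma=\kappa/K$.

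By rescaling, the range $[\kappa^{-1},1]$ may be replaced by any fixed interval whose endpoints have ratio at most $\kappa$. A lower bound in dimension $d_0$ also holds for $d>d_0$. Indeed, an algorithm can use its coins to append independent Gaussian coordinates to each record, and then return a principal submatrix.

### 2.3 Two Classical Facts

**Proposition 2.3** (Mehler's formula; see [OD14, Chapter 11]). *Let $f,f'$ be square integrable for the standard Gaussian measure on $\mathbb R^k$, with $L^2$ norms $\|f\|,\|f'\|$. There are numbers $c_p=c_p(f,f')$ with $\sum_{p\ge0}|c_p|\le\|f\|\|f'\|$ such that*
$$\mathbb E f(N)f'(N')=\sum_{p\ge0}c_p\rho^p$$
*whenever $N,N'$ are standard Gaussian vectors that are jointly Gaussian with cross-covariance $\rho I$.*

**Proposition 2.4** (Markov's polynomial inequality; see [BE95, Chapter 5]). *A real polynomial $g$ of degree at most $M$ satisfies $\max_{[0,a]}|g'|\le(2M^2/a)\max_{[0,a]}|g|$.*

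## 3 The Round Complexity of Private Preconditioning

Our main result says that each round contributes a factor of at most about $n\mu$ to the gain.

**Theorem 3.1.** *Let $\gamma\ge C$, $d\ge C\log^3\gamma$ and $\mu\le1$. For every $r\ge1$, an $r$-round Gaussian-sum algorithm with budget $\mu$ that is a preconditioner with gain $\gamma$ must satisfy*
$$1+n\mu\ \ge\ \frac{c\,\gamma^{1/r}}{\log^{10}\gamma}.$$

The exponent $1/r$ is attained by truncated second moments.

**Proposition 3.2.** *Let $K\ge7$ and $\mu\le1$. There is an $r$-round Gaussian-sum $(\kappa,K)$-preconditioner with budget $\mu$ whenever*
$$n\mu\ \ge\ C\sqrt r\,\big(d+\log(nr)\big)^{3/2}\,\gamma^{1/r}.$$

Appendix A.3 contains the proof. In this bound there is no need to use more than $\lceil\log\gamma\rceil$ of the available rounds, so the factor $\sqrt r$ is logarithmic.

### 3.1 Technical Overview

We draw $\Sigma$ at random and reveal it in $L\approx\log_2\gamma$ stages, from coarse scales to fine ones. A preconditioner must detect the last stage.

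- Section 3.2 defines the property of the prior that we need. It says that a statistic chosen at stage $j$ can barely detect stage $\ell\gg j$.
- Section 3.3 turns this property of single statistics into a bound on $r$ adaptive passes over the data (Lemma 3.4).
- Section 3.4 constructs a Gaussian prior with this property (Lemma 3.6).
- Section 3.5 combines the two lemmas.

### 3.2 Ladders

Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_L$ be the filtration generated by $L$ independent random vectors, with $\mathcal F_0$ trivial. Write $\mathbb E_j$ for expectation given $\mathcal F_j$, that is, integration over the last $L-j$ vectors. For an $\mathcal F_L$-measurable random distribution $P$ on $\mathbb R^d$, put
$$P^\ell=\mathbb E_\ell P,\qquad \Delta_\ell=P^\ell-P^{\ell-1}.$$

**Definition 3.3.** Let $\theta\in(0,1)$, $A\ge2$ and $\xi\in(0,1]$. We call $P$ a *$(\theta,A,\xi)$-ladder of height $L$* if, for all $1\le\ell\le L$ and $0\le j\le\ell$, we can write $\Delta_\ell=D+H$ with $\mathcal F_\ell$-measurable signed measures such that

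- **(L1)** (Small Mass) $\|D\|_1\le A\theta^{\ell-j}$;
- **(L2)** (Small Correlation) $(\mathbb E_j\langle f,H\rangle^2)^{1/2}\le\xi A\theta^{\ell-j}\|f\|_{2,P^j}$ for every bounded $f$.

The case $j=\ell$ always holds, with $D=\Delta_\ell$ and $H=0$.

### 3.3 Round Elimination with Reused Samples

For a distribution $Q$, let $\Pi(Q)$ be the law of $(Y_1,\dots,Y_r)$ when the records are i.i.d. from $Q$.

**Lemma 3.4.** *For every $(\theta,A,\xi)$-ladder of height $L$ and every $r$-round Gaussian-sum algorithm with budget $\mu$ and fixed coins,*
$$\mathbb E_0\big\|\Pi(P)-\Pi(P^{L-1})\big\|_1\le\big(1+\xi e^{r^2\mu^2/2}\big)\,\theta^L\,\big(e\max\{1,5ALn\mu\}\big)^r.$$

The proof is in Appendix A.1. It does not require the data to be Gaussian.

To apply the lemma, call a ladder $P=\mathcal N(0,\Sigma)$ *$(\kappa,K)$-hard* if the following hold.

- **(H1)** With probability at least $0.9$, the spectrum of $\Sigma$ lies in a fixed interval whose endpoints have ratio at most $\kappa$.
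- **(H2)** If $\Sigma'$ is a conditionally independent copy of $\Sigma$ given $\mathcal F_{L-1}$, then $\Pr[\Sigma'\preceq K\Sigma\mid\mathcal F_{L-1}]\le1/36$.

**Corollary 3.5.** *If a $(\kappa,K)$-hard $(\theta,A,\xi)$-ladder of height $L$ exists, then every $r$-round Gaussian-sum $(\kappa,K)$-preconditioner satisfies*
$$\theta^{-L}\le\big(1+\xi e^{r^2\mu^2/2}\big)\big(e\max\{1,5ALn\mu\}\big)^r.$$

*Proof.* By (H1), the algorithm succeeds on samples from $P$ with probability at least $0.675$, averaged over the ladder. Fix coins for which this holds.

Now give it samples from $P^{L-1}$ instead. Given $\mathcal F_{L-1}$, its output is then independent of $\Sigma$. If one matrix is correct for both $\Sigma$ and $\Sigma'$, then $\Sigma'\preceq K\Sigma$. By (H2), any fixed matrix is therefore correct with conditional probability at most $1/6$.

The two success probabilities differ by more than $1/2$, so the left side of Lemma 3.4 is at least $1$. ∎

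### 3.4 A Gaussian Ladder

Let $M\ge L$ be an integer, let $q=C_0M$ for a sufficiently large absolute integer $C_0$, and let $d_0=qL+1$. Take independent $d_0\times q$ matrices $G_1,\dots,G_L$ with i.i.d. standard Gaussian entries. Let $\mathcal F_\ell=\sigma(G_1,\dots,G_\ell)$ and
$$\Sigma=\sum_{i=1}^L2^{-i}G_iG_i^\top+\tau^2I,\qquad \tau^2=2^{-L}/K.$$

**Lemma 3.6.** *The random distribution $\mathcal N(0,\Sigma)$ is a $(1/2,\,128M^2,\,2^{-M})$-ladder. It is $(\kappa,K)$-hard whenever $\kappa/K\ge11qd_02^L$.*

The proof is in Appendix A.2. The important feature is that $\xi$ decreases exponentially in $M$, while $A$ and the dimension grow only polynomially.

### 3.5 Proof of Theorem 3.1

Let $L$ be the largest integer with $22C_0^2L^52^L\le\gamma$, and take $M=L^2$. Then $L\le\log_2\gamma$ and $2^L\ge c\gamma/\log^5\gamma$. Also $d_0\le2C_0L^3\le d$ and $11qd_02^L\le\gamma$, so the ladder of Lemma 3.6 is hard.

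If $r\le L$, then $\xi e^{r^2\mu^2/2}\le2^{-L^2}e^{L^2/2}\le1$, and Corollary 3.5 gives
$$2^L\le2\big(e\max\{1,640L^5n\mu\}\big)^r.$$
If $r>L$, this inequality is trivial. Taking $r$-th roots yields
$$c\,\gamma^{1/r}/\log^5\gamma\le C(1+n\mu)\log^5\gamma,$$
which proves the theorem. ∎

**Remark 3.7** (Renewing the Budget). Suppose only that $\mu_t\le1$ for each $t$, so that $\mu^2\le r$. The same proof with $M=L^3$ gives the theorem for $d\ge C\log^4\gamma$, with $\log^{14}\gamma$ in place of $\log^{10}\gamma$. Thus the rounds are needed even if each receives a fresh privacy budget.

## 4 Preconditioning in Fixed Dimension

We now show that the obstruction is present in dimension three, and that it depends on the noise distribution.

### 4.1 A Lower Bound in Three Dimensions

**Theorem 4.1.** *Let $d\ge3$ and $\gamma\ge C$. An $r$-round Gaussian-sum algorithm with budget $\mu$ that is a preconditioner with gain $\gamma$ must satisfy*
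$$1+n\mu\ \ge\ \frac{c\,e^{-r\mu^2/2}\,\gamma^{1/(4r)}}{\log\gamma}.$$

The hard instance is a linear regression with two features and very little label noise. The proof is in Appendix B.1.

For $\mu\le1$ and $r\le c\sqrt{\log\gamma}$, the bound is $\gamma^{\Omega(1/r)}$. If the budget is divided evenly by simple composition, as in [ZZ25], then $\mu_t=O(1/r)$ and the exponential factor is a constant for every $r$.

### 4.2 Other Noise Removes the Recursion

Define an *additive-noise algorithm* as in Definition 2.1, with two changes. The statistics take values in an abelian group. The noise $Z_t$ is drawn afresh in each round from any distribution determined by the coins and the earlier answers.

**Theorem 4.2.** *For every $d$ there is an integer $k=k(d)$ with the following property. For all $\varepsilon>0$ and $\kappa\ge7$, there is a $k$-round additive-noise $(\kappa,7)$-preconditioner that uses $O_{d,\varepsilon}(\log\kappa)$ samples and in which each round is $(\varepsilon/k)$-DP.*

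The construction, given in Appendix B.2, uses $k$ passes to evaluate a noisy Boolean function of $k$ records.

For $d=3$, $k(3)$ rounds and constant privacy parameters, Gaussian noise therefore requires $\kappa^{\Omega(1)}$ samples, while another noise requires only $O(\log\kappa)$. Consequently, Theorem 4.1 cannot be derived from additivity and privacy alone.

## 5 Conclusion & Future Work

Among algorithms that bound each record's contribution, sum, and add Gaussian noise, recursion on second moments has the optimal exponent in the trade-off between rounds and samples once $d\gtrsim\log^3\kappa$. Neither more elaborate statistics nor reuse of the samples improves that exponent.

Our bounds leave a polynomial gap in $d$, and they do not determine the exponent in fixed dimension. They also do not cover Laplace noise or thresholded histograms on reused data. In view of Theorem 4.2, it would be interesting to characterize the noise distributions for which round elimination holds.

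## A Omitted Proofs from Section 3

### A.1 Proof of Lemma 3.4

Put $B=1+\xi e^{r^2\mu^2/2}$ and $b=\sqrt r\sum_t\mu_t$. By Cauchy–Schwarz, $b\le r\mu$.

**Hybrids.** For $m=(\ell-1)n+i$ with $\ell\in[L]$ and $i\in[n]$, write $\ell(m)=\ell$ and $i(m)=i$. Let $\mathbf P^m$ be the product distribution in which records $1,\dots,i$ have law $P^\ell$ and the others have law $P^{\ell-1}$. Set $\mathbf P^0=(P^0)^{\otimes n}$ and $\ell(0)=0$. Both $\mathbf P^m$ and $\mathbf P^{m-1}$ are $\mathcal F_{\ell(m)}$-measurable, and they differ only in record $i(m)$.

**Runs with Records Removed.** Write $Z_t=r^{-1/2}\sum_{a=1}^rZ_t^a$, where the $Z_t^a$ are independent standard Gaussian vectors. For a list $I=(i_1,\dots,i_k)$ of $k\le r$ distinct indices, the *$I$-run* is the process
$$Y_t=\sum_{i\notin I}\phi_{t,i}(x_i;Y_{<t})+r^{-1/2}\sum_{a=1}^rZ_t^a.$$
Its *view* is $V_I=(Y_t,Z_t^1,\dots,Z_t^k)_{t\le r-k}$. Thus each removed record exposes one part of the noise and shortens the view by one round. Let $\pi_I^m$ be the law of $V_I$ when the records are drawn from $\mathbf P^m$.

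For $a\le k$ and $x\in\mathbb R^d$, define $h_t^a(x)=\sqrt r\,\phi_{t,i_a}(x;Y_{<t})$ and
$$\Lambda_t^a(x)=\prod_{u\le t}\exp\Big(\langle Z_u^a,h_u^a(x)\rangle-\tfrac12\|h_u^a(x)\|_2^2\Big).$$
This is a function of $Y_{<t}$ and $Z^a_{\le t}$. *It does not depend on $Y_t$.*

Suppose $k<r$ and $i\notin I$, and let $I'=(I,i)$. Fix the dataset and reweight the $I'$-run by $\Lambda_t^{k+1}(x_i)$. In each round $u\le t$, conditionally on the past, this shifts the mean of $Z_u^{k+1}$ by $\sqrt r\,\phi_{u,i}(x_i;Y_{<u})$ and leaves the other noise unchanged. The shift restores record $i$ to the sum. Hence, for bounded $g=g(Y_{\le t},Z^1_{\le t},\dots,Z^k_{\le t})$,
$$\mathbb E^{I\text{-run}}[g]=\mathbb E^{I'\text{-run}}\big[g\,\Lambda_t^{k+1}(x_i)\big].\tag{1}$$

**Weights.** Let $b_t=\sqrt r\sum_{u>t}\mu_u$ and
$$U_t^a(x)=|\Lambda_t^a(x)-1|+b_t\Lambda_t^a(x),$$
so that $U_0^a=b$. We claim that, with the past fixed, integration over $Z_t^a$ gives
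$$\mathbb E\,U_t^a(x)\le U_{t-1}^a(x),\qquad \mathbb E\,U_t^a(x)^2\le e^{r\mu_t^2}\,U_{t-1}^a(x)^2.\tag{2}$$

To see this, omit $a$ and $x$, write $\Lambda_t=\Lambda_{t-1}(1+\eta)$, and put $\sigma=\sqrt r\mu_t$. Then
$$U_t\le|\Lambda_{t-1}-1|+\Lambda_{t-1}|\eta|+b_t\Lambda_{t-1}(1+\eta).$$
We have $\mathbb E(1+\eta)=1$, and $\mathbb E|\eta|\le\sigma$ by Pinsker's inequality. Since $b_{t-1}=b_t+\sigma$, the first claim follows. Also $\mathbb E(1+\eta)^2\le e^{\sigma^2}$ and $\mathbb E\eta^2\le e^{\sigma^2}-1\le\sigma^2e^{\sigma^2}$. The second claim follows from Minkowski's inequality.

Define a function on $(\mathbb R^d)^k$ by $\mathbf U_{k,t}(w_1,\dots,w_k)=\prod_{a\le k}U_t^a(w_a)$. For a probability measure $\nu$ on $(\mathbb R^d)^k$, define the weight
$$W_{I,\nu}=\|\mathbf U_{k,r-k}\|_{1,\nu}+\beta_k\|\mathbf U_{k,r-k}\|_{2,\nu},\qquad \beta_k=\xi\exp\Big(\frac{r^2}2\sum_{u>r-k}\mu_u^2\Big).$$
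It is a function of the view $V_I$. For $k=0$ it equals $1+\xi$.

Given the past, the factors of $\mathbf U_{k,t}$ depend on independent noise vectors. Therefore (2) gives
$$\mathbb E[\mathbf U_{k,t}\mid\text{past}]\le\mathbf U_{k,t-1},\qquad \mathbb E[\mathbf U_{k,t}^2\mid\text{past}]\le e^{r^2\mu_t^2}\,\mathbf U_{k,t-1}^2.\tag{3}$$
Iterating (3) and applying Jensen's inequality, we obtain for every fixed $\nu$
$$\int W_{I,\nu}\,d\pi_I^0\le Bb^k.\tag{4}$$

**The Recurrence.** For $1\le m\le nL$, let
$$T_k(m)=\sup_{I,\nu}\ \mathbb E_0\int W_{I,\nu}\,d\big|\pi_I^m-\pi_I^{m-1}\big|.$$
The supremum is over lists $I$ of length $k$ and $\mathcal F_{\ell(m)}$-measurable random probability measures $\nu$. For $k=r$ the view is empty, so $T_r(m)=0$. For $k<r$ we will prove
$$T_k(m)\le5A\theta^{\ell(m)}\Big(Bb^{k+1}+\sum_{m'=1}^{m-1}\theta^{-\ell(m')}T_{k+1}(m')\Big).\tag{5}$$

Fix $I$ and $\nu$, and put $\ell=\ell(m)$, $i=i(m)$ and $t=r-k$. If $i\in I$, then $\pi_I^m=\pi_I^{m-1}$ and there is nothing to bound. Otherwise let $I'=(I,i)$, and abbreviate $\Lambda=\Lambda_t^{k+1}$ and $U=U_t^{k+1}$.

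*Step 1: remove the record and the last round.* Integrate (1) over the dataset under each of the two hybrids and subtract. Since $\langle1,\Delta_\ell\rangle=0$,
$$\big\langle g,\pi_I^m-\pi_I^{m-1}\big\rangle=\mathbb E^{I'\text{-run}}\big[g\,\langle\Lambda-1,\Delta_\ell\rangle\big],$$
where the records in the $I'$-run are drawn from $\mathbf P^{m-1}$. Set
$$F=W_{I,\nu}\,|\langle\Lambda-1,\Delta_\ell\rangle|.$$
Neither factor involves $Y_t$. So, for a fixed outcome of the ladder, $F$ is a function of $V_{I'}$ and of $N=(Z_t^1,\dots,Z_t^{k+1})$, which is independent of $V_{I'}$. It follows that
$$\int W_{I,\nu}\,d\big|\pi_I^m-\pi_I^{m-1}\big|\le\int\mathbb E_NF\;d\pi_{I'}^{m-1}.\tag{6}$$

*Step 2: separate the scales.* Telescoping gives the inequality of measures
$$\pi_{I'}^{m-1}\le\pi_{I'}^0+\sum_{m'=1}^{m-1}\big|\pi_{I'}^{m'}-\pi_{I'}^{m'-1}\big|.\tag{7}$$
Consider the term indexed by $m'$, where the first term has index $0$. It is $\mathcal F_j$-measurable for $j=\ell(m')\le\ell$. When we integrate against this term and take $\mathbb E_0$, we may therefore replace $F$ by $\mathbb E_jF$. Here $V_{I'}$ and $N$ are held fixed, so $\mathbb E_j$ acts only on $\nu$ and $\Delta_\ell$.

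*Step 3: apply the ladder property.* Take the decomposition $\Delta_\ell=D+H$ for the pair $(j,\ell)$, and let $\alpha=A\theta^{\ell-j}$. Let $\bar D=|D|/\|D\|_1$, or $\bar D=P^\ell$ if $D=0$. Define
$$\nu_1=\mathbb E_j[\nu\otimes\bar D],\qquad \nu_2=(\mathbb E_j\nu)\otimes P^j,\qquad \nu'=\tfrac12(\nu_1+\nu_2).$$
These are $\mathcal F_j$-measurable probability measures on $(\mathbb R^d)^{k+1}$. They do not depend on $V_{I'}$ or $N$.

Since $|\Lambda-1|\le U$, condition (L1) gives $|\langle\Lambda-1,D\rangle|\le\alpha\|U\|_{1,\bar D}\le\alpha\|U\|_{2,\bar D}$. By Jensen's inequality,
$$\mathbb E_j\big[W_{I,\nu}|\langle\Lambda-1,D\rangle|\big]\le\alpha\big(\|\mathbf U_{k+1,t}\|_{1,\nu_1}+\beta_k\|\mathbf U_{k+1,t}\|_{2,\nu_1}\big).$$

For the other part, note that $W_{I,\nu}\le(1+\beta_k)\|\mathbf U_{k,t}\|_{2,\nu}$ and that $\Lambda$ is a bounded function of $x$. Cauchy–Schwarz and (L2) give
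$$\mathbb E_j\big[W_{I,\nu}|\langle\Lambda-1,H\rangle|\big]\le(1+\beta_k)\,\|\mathbf U_{k,t}\|_{2,\mathbb E_j\nu}\cdot\xi\alpha\|U\|_{2,P^j}\le2\alpha\beta_k\|\mathbf U_{k+1,t}\|_{2,\nu_2}.$$
The last inequality uses $\xi\le\min\{1,\beta_k\}$. Since $\nu_1,\nu_2\le2\nu'$ and $3\sqrt2\le5$, adding the two bounds yields
$$\mathbb E_jF\le5\alpha\big(\|\mathbf U_{k+1,t}\|_{1,\nu'}+\beta_k\|\mathbf U_{k+1,t}\|_{2,\nu'}\big).$$

*Step 4: integrate out the last noise.* We have $\beta_{k+1}=\beta_ke^{r^2\mu_t^2/2}$. By (3) and Jensen's inequality,
$$\mathbb E_N\mathbb E_jF\le5A\theta^{\ell-j}\,W_{I',\nu'}.$$
Insert this into (6) and (7). The term $m'=0$ is bounded using (4), and each other term is bounded using the definition of $T_{k+1}(m')$. This proves (5).

**Solving the Recurrence.** Unrolling (5) produces one term for each decreasing sequence of positive indices that starts at $m$ and has length at most $r$. Thus
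$$T_0(m)\le B\theta^{\ell(m)}\sum_{k=1}^r\binom{m-1}{k-1}(5Ab)^k.$$
The hybrids with $\ell(m)=L$ lead from $(P^{L-1})^{\otimes n}$ to $P^{\otimes n}$, and the weight for $k=0$ is at least $1$. Summing over these hybrids,
$$\mathbb E_0\big\|\Pi(P)-\Pi(P^{L-1})\big\|_1\le B\theta^L\sum_{k=1}^r\binom{nL}k(5Ab)^k\le B\theta^L\sum_{k=1}^r\frac{r^k}{k!}(5ALn\mu)^k.$$
The last sum is at most $e^r\max\{1,5ALn\mu\}^r$. ∎

### A.2 Proof of Lemma 3.6

**Hardness.** The expected trace of $\Sigma-\tau^2I$ is at most $qd_0$. With probability at least $0.9$, the spectrum of $\Sigma$ therefore lies in $[\tau^2,11qd_0]$. This gives (H1).

For (H2), let $\Sigma'$ use an independent copy $G_L'$ of $G_L$. Since $d_0>qL$, there is a unit vector $v$ orthogonal to all columns of $G_1,\dots,G_L$. Then $v^\top\Sigma v=\tau^2$ and $v^\top\Sigma'v\ge2^{-L}\|G_L'^\top v\|_2^2$. So $\Sigma'\preceq K\Sigma$ forces a $\chi_q^2$ variable to be at most $1$. For $q\ge6$ this has probability at most $1/48$.

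**The Decomposition.** If $\ell-j\le4$, take $D=\Delta_\ell$ and $H=0$. From now on assume $\ell-j\ge5$, condition on $\mathcal F_j$, and put $s_0=2^{-(\ell-j-1)}\le1/16$.

We will compare $P^\ell$ with distributions in which level $\ell$ has a different strength. A sample from $P$ is
$$X=\tau z_0+\sum_{i=1}^L2^{-i/2}G_iz_i,$$
where $\zeta=(z_0,\dots,z_L)$ consists of independent standard Gaussian vectors. For $u\in\mathbb R$, let $w(u)$ be the vector with blocks indexed by $i=j+1,\dots,L$, whose $i$-th block is $2^{-(i-j-1)/2}z_i$ for $i\ne\ell$ and $uz_\ell$ for $i=\ell$. With $G=[G_{j+1}\cdots G_L]$, define
$$X(u)=x_\zeta+\sigma_\zeta\frac{Gw(u)}{\|w(u)\|_2},\qquad x_\zeta=\tau z_0+\sum_{i=1}^j2^{-i/2}G_iz_i,\qquad \sigma_\zeta=2^{-(j+1)/2}\|w(\sqrt{s_0})\|_2.$$
Let $P_s$ be the law of $X(\sqrt s)$ given $\mathcal F_\ell$. Then $P_{s_0}=P^\ell$. The measure $P_0$ does not involve $G_\ell$, so it is $\mathcal F_{\ell-1}$-measurable.

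By Proposition 2.4, every polynomial $g$ of degree at most $M$ satisfies
$$|g(s_0)-g(0)|\le32M^2s_0\max_{[0,1/16]}|g|.$$
By the Hahn–Banach and Riesz representation theorems, there is a deterministic signed measure $\lambda$ on $[0,1/16]$ with $\|\lambda\|_1\le32M^2s_0$ such that
$$\omega=\delta_{s_0}-\delta_0-\lambda$$
annihilates all these polynomials. Note that $\|\omega\|_1\le4M^2$. Set
$$D=(1-\mathbb E_{\ell-1})\int P_s\,d\lambda(s),\qquad H=(1-\mathbb E_{\ell-1})\int P_s\,d\omega(s).$$
Since $(1-\mathbb E_{\ell-1})P_0=0$, we have $D+H=\Delta_\ell$. Moreover $\|D\|_1\le2\|\lambda\|_1\le128M^22^{-(\ell-j)}$, which is (L1).

**Small Correlation.** Let $f$ be bounded, and normalize $\|f\|_{2,P^j}=1$. Subtracting a conditional mean does not increase the second moment, so
$$\mathbb E_j\langle f,H\rangle^2\le\iint\Gamma(s,s')\,d\omega(s)\,d\omega(s'),\qquad \Gamma(s,s')=\mathbb E_j\big[\langle f,P_s\rangle\langle f,P_{s'}\rangle\big].\tag{8}$$

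Put $f_\zeta(y)=f(x_\zeta+\sigma_\zeta y)$. Given $\zeta$, the vector $Gw(u)/\|w(u)\|_2$ is standard Gaussian. Hence the Gaussian $L^2$ norms satisfy $\mathbb E_\zeta\|f_\zeta\|^2=1$.

We compute $\Gamma$ using two samples that have independent $\zeta,\zeta'$, share $G_{j+1},\dots,G_\ell$, and use independent copies of the later matrices. Proposition 2.3 gives
$$\Gamma(s,s')=\mathbb E_{\zeta,\zeta'}\sum_{p\ge0}c_p(f_\zeta,f_{\zeta'})\,\rho(\sqrt s,\sqrt{s'})^p,$$
where
$$\rho(u,u')=\frac{\sum_{j<i<\ell}2^{-(i-j-1)}\langle z_i,z_i'\rangle+uu'\langle z_\ell,z_\ell'\rangle}{\sqrt{\|w(0)\|_2^2+u^2\|z_\ell\|_2^2}\;\sqrt{\|w'(0)\|_2^2+u'^2\|z_\ell'\|_2^2}}.$$

Call $(\zeta,\zeta')$ *good* if, for every $i>j$, both $\|z_i\|_2^2$ and $\|z_i'\|_2^2$ lie in $[0.9q,1.1q]$ and $|\langle z_i,z_i'\rangle|\le0.1q$. By Bernstein's inequality [Ver18], this fails with probability at most $6Le^{-cq}$. That is at most $256^{-M}$ when $C_0$ is large enough. Split $\Gamma=\Gamma_{\rm good}+\Gamma_{\rm bad}$ accordingly. By Cauchy–Schwarz and the independence of $\zeta$ and $\zeta'$,
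$$|\Gamma_{\rm bad}(s,s')|\le\mathbb E\big[\mathbf 1_{\rm bad}\|f_\zeta\|\|f_{\zeta'}\|\big]\le16^{-M}.$$

On the good event, allow complex $u,u'$ with $|u|,|u'|\le1/2$. The numerator of $\rho$ has modulus at most $0.225q$. Each radicand has real part at least $0.9q-0.275q=0.625q$, because $w(0)$ contains the block $z_{j+1}$. So $\rho$ is holomorphic on this polydisc, with $|\rho|\le0.36$.

It follows that the good part of the expectation is holomorphic in $(u,u')$ and bounded by $\mathbb E\|f_\zeta\|\|f_{\zeta'}\|\le1$. It is also even in $u$. Indeed, replacing $z_\ell$ by $-z_\ell$ preserves the law of $\zeta$, the good event and $f_\zeta$, and changes $\rho(u,u')$ to $\rho(-u,u')$. In the same way it is even in $u'$. Cauchy's estimates now give
$$\Gamma_{\rm good}(s,s')=\sum_{p,p'\ge0}a_{p,p'}s^ps'^{p'},\qquad|a_{p,p'}|\le4^{p+p'}.$$

The $p$-th moment of $\omega$ vanishes for $p\le M$, and has modulus at most $16^{-p}\|\omega\|_1$ for $p>M$. Substituting into (8),
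$$\mathbb E_j\langle f,H\rangle^2\le\|\omega\|_1^2\Big[\Big(\sum_{p>M}4^{-p}\Big)^2+16^{-M}\Big]\le32M^4\,16^{-M}.$$
Since $\ell-j\le L\le M$, the square root of the right side is at most $2^{-M}\cdot128M^2\cdot2^{-(\ell-j)}$. This is (L2). ∎

### A.3 Proof of Proposition 3.2

**Algorithm.** Let $R^2=C(d+\log n)$ and $4\eta=\min\{1/2,(7\gamma)^{-1/r}\}$. Start from $\widehat\Sigma_0=I$. In round $t$, put $w=\widehat\Sigma_{t-1}^{-1/2}x$ and use the statistic
$$\phi_t(x)=\frac{\mu}{\sqrt r\,R^2}\,ww^\top\mathbf 1\{\|w\|_2\le R\}.$$
Its Frobenius norm is at most $\mu/\sqrt r$. Multiply the answer by $\sqrt rR^2/(n\mu)$ and symmetrize it to obtain $S_t$. Set
$$\widehat\Sigma_t=2\,\widehat\Sigma_{t-1}^{1/2}(S_t+\eta I)\,\widehat\Sigma_{t-1}^{1/2},$$
replacing this matrix by $I$ if it is not positive definite. Output $\widehat\Sigma_r$.

**Analysis.** By standard Gaussian concentration [Ver18] and the assumption on $n$, the following hold together with probability at least $3/4$.

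1. $\|\Sigma^{-1/2}x_i\|_2\le R$ for all $i$.
2. $\frac12\Sigma\preceq\frac1n\sum_ix_ix_i^\top\preceq\frac32\Sigma$.
3. The noise in every $S_t$ has operator norm at most $C\sqrt rR^2\sqrt{d+\log r}/(n\mu)\le\eta$.

Suppose $\widehat\Sigma_{t-1}\succeq\Sigma$, which holds for $t=1$. By item 1, round $t$ discards no record. Items 2 and 3 then give
$$\Sigma\preceq\widehat\Sigma_t\preceq3\Sigma+4\eta\,\widehat\Sigma_{t-1}.$$
By induction, and since $I\preceq\kappa\Sigma$,
$$\Sigma\preceq\widehat\Sigma_r\preceq6\Sigma+(4\eta)^rI\preceq(6+K/7)\Sigma\preceq K\Sigma.\qquad∎$$

## B Omitted Proofs from Section 4

### B.1 Proof of Theorem 4.1

It suffices to treat $d=3$. Let $L=\lfloor\log_4(\gamma/900)\rfloor$. Let $a_1,\dots,a_L$ be independent standard Gaussian vectors in $\mathbb R^2$, generating the filtration. Put
$$v=\sum_{i=1}^L2^{-i}a_i,\qquad\tau^2=4^{-L}/(9K).$$
Let $P=\mathcal N(0,\Sigma)$ be the law of $(g,\langle v,g\rangle+\tau z)$, where $\zeta=(g,z)$ is standard Gaussian in $\mathbb R^2\times\mathbb R$.

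**Hardness.** Since $\mathbb E\|v\|_2^2\le2/3$, we have $\|v\|_2^2\le7$ with probability at least $0.9$. In that case
$$\operatorname{tr}\Sigma=2+\|v\|_2^2+\tau^2\le10,\qquad\operatorname{tr}\Sigma^{-1}=2+\frac{1+\|v\|_2^2}{\tau^2}\le\frac{10}{\tau^2}.$$
As $100/\tau^2\le\kappa$, this gives (H1).

Testing $\Sigma'\preceq K\Sigma$ on the vector $(-v,1)$ forces $\|a_L-a_L'\|_2^2\le1/9$. This variable is exponential with mean $4$, so (H2) follows.

**The Ladder Property.** We show that $P$ is a $(2^{-1/2},3,1)$-ladder, taking $D=0$ and $H=\Delta_\ell$ when $j<\ell$.

Condition on $\mathcal F_j$. Given $\zeta$, a sample is an affine function of the standard Gaussian variable $N$ obtained by normalizing $\langle\sum_{i>j}2^{-i}a_i,g\rangle$. Write $f(X)=f_\zeta(N)$, so that $\mathbb E_\zeta\|f_\zeta\|^2=\|f\|_{2,P^j}^2$.

Take two samples with independent $\zeta,\zeta'$ that share $a_{j+1},\dots,a_\ell$ and use independent later vectors. Let $\psi$ be the angle between $g$ and $g'$. The correlation of $N$ and $N'$ is
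$$\rho_\ell=(1-t_\ell)\cos\psi,\qquad t_\ell=\frac{\sum_{\ell<i\le L}4^{-i}}{\sum_{j<i\le L}4^{-i}}\le4^{-(\ell-j)}.$$
By orthogonality of martingale increments and Proposition 2.3,
$$\mathbb E_j\langle f,\Delta_\ell\rangle^2=\mathbb E_j\langle f,P^\ell\rangle^2-\mathbb E_j\langle f,P^{\ell-1}\rangle^2=\mathbb E_{\zeta,\zeta'}\sum_pc_p(f_\zeta,f_{\zeta'})\big(\rho_\ell^p-\rho_{\ell-1}^p\big).$$

Put $t=t_{\ell-1}$. Using $px^p\le1/(1-x)$ for $x\in[0,1)$, we have for every $p$
$$|\rho_\ell^p-\rho_{\ell-1}^p|\le\min\{1,\,tp|\cos\psi|^p\}\le\min\Big\{1,\frac t{1-|\cos\psi|}\Big\}\le\min\{1,2t/y^2\}.$$
Here $y\in[0,1]$ is $2/\pi$ times the angle between the lines spanned by $g$ and $g'$.

Given either $\zeta$ or $\zeta'$, the variable $y$ is uniform. The last expression therefore has conditional mean at most $2\sqrt{2t}$. Since $\|f_\zeta\|\|f_{\zeta'}\|\le\frac12(\|f_\zeta\|^2+\|f_{\zeta'}\|^2)$, we obtain
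$$\mathbb E_j\langle f,\Delta_\ell\rangle^2\le2\sqrt{2t}\,\|f\|_{2,P^j}^2\le6\cdot2^{-(\ell-j)}\|f\|_{2,P^j}^2,$$
which gives (L2).

Corollary 3.5 now yields
$$(\gamma/3600)^{1/4}\le2^{L/2}\le2e^{r^2\mu^2/2}\big(e\max\{1,15Ln\mu\}\big)^r.$$
Taking $r$-th roots proves the theorem. ∎

### B.2 Proof of Theorem 4.2

**Evaluating a Function of $k$ Records.** Round each record to a finite set, and let $F$ be any public Boolean function of $k$ rounded records. Let $a$ be the concatenation of their indicator vectors over $\mathbb F_2$. Then $a$ is a sum with one term for each record. Also $F=\Phi_1(a)$ for a public polynomial $\Phi_1$ of degree at most $k$.

In round $t=1,\dots,k$, draw a uniform vector $R_t$ and an independent bit $e_t$ with $\Pr[e_t=1]=1/(1+e^{\varepsilon/k})$. Release
$$(y_t,c_t)=(a,0)+\big(R_t,\ \Phi_t(R_t)+e_t\big),$$
and define the public polynomial $\Phi_{t+1}(\cdot)=\Phi_t(\cdot+y_t)+\Phi_t(\cdot)$.

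The law of the noise depends only on $F$ and the earlier answers. For every value of $a$, the vector $y_t$ is uniform, and given $y_t$, the bit $c_t$ is a randomized response. Each round is therefore $(\varepsilon/k)$-DP.

Each step lowers the degree, so $\Phi_{k+1}$ is a public constant. Since $R_t=a+y_t$, we have $c_t=\Phi_t(a)+\Phi_{t+1}(a)+e_t$. Summing over $t$,
$$\Phi_{k+1}+\sum_tc_t=F+\sum_te_t.$$
Thus we learn $(-1)^F$ multiplied by an independent sign whose mean is $\chi=\tanh(\varepsilon/2k)^k>0$.

**Voting.** On positive definite matrices, let $\operatorname{dist}(\Sigma,\Sigma')$ be the least $s$ with $e^{-s}\Sigma\preceq\Sigma'\preceq e^s\Sigma$. Let $\mathcal M$ be a maximal $\frac12$-separated subset of $\{\Sigma:\kappa^{-1}I\preceq\Sigma\preceq I\}$. Distinct points of $\mathcal M$ differ by at least $c/\kappa$ in operator norm, so $|\mathcal M|\le(C\kappa)^{d^2}$. The metric is invariant under congruence and its closed balls are compact. Hence every ball of radius $3/2$ contains at most $N_d$ points of $\mathcal M$, where $N_d$ depends only on $d$.

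Choose $k=k(d)$ so that the empirical second moment of $k$ samples is within distance $1/4$ of $\Sigma$, except with probability $1/(8N_d)$. By congruence invariance, this choice does not depend on $\Sigma$.

Round the records to a sufficiently fine grid in a sufficiently large box. This changes the empirical matrix by at most $0.1/\kappa$ in operator norm, except with probability $1/(8N_d)$. Outside the two exceptional events, the rounded empirical matrix is within distance $1/2$ of $\Sigma$.

The *vote* of a block of $k$ records is the point of $\mathcal M$ nearest to this matrix. Ties and singular matrices are handled by a fixed rule. With probability at least $1-1/(4N_d)$, the vote is within distance $3/2$ of $\Sigma$. So some point within that distance has vote probability at least $3/(4N_d)$, while every farther point has vote probability at most $1/(4N_d)$.

Take $J$ disjoint blocks. For block $i$, draw a public uniformly random function $h_i:\mathcal M\to\{\pm1\}$. Apply the $k$-round procedure to all blocks in parallel. It returns signs $s_i$, each equal to $h_i(\text{vote}_i)$ times an independent sign of mean $\chi$. Each record affects only one block, so each round remains $(\varepsilon/k)$-DP.

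For every $Q\in\mathcal M$,
$$\mathbb E[s_ih_i(Q)]=\chi\Pr[\text{vote}_i=Q].$$
By Hoeffding's inequality and a union bound,
$$J=O\big(N_d^2\chi^{-2}\log(2|\mathcal M|)\big)=O_{d,\varepsilon}(\log\kappa)$$
blocks suffice to estimate all vote probabilities within $1/(5N_d)$, with probability at least $3/4$. The point $Q$ with the largest estimate is then within distance $3/2$ of $\Sigma$.

Finally, we correct the constant. Divide the separation of $\mathcal M$, all the distances above, and the rounding tolerance by two. The same argument, with larger $N_d$ and $k$, returns $Q$ within distance $3/4$ of $\Sigma$. The output $\widehat\Sigma=e^{3/4}Q$ then satisfies $\Sigma\preceq\widehat\Sigma\preceq e^{3/2}\Sigma\preceq7\Sigma$. ∎
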